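# The memory needed to bound the externalities variance in a LCFS-PR M/G/1 queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer with service demand $x$ joins a LCFS-PR $M/G/1$ queue that holds $n+1$ customers. Jacobovic and Levering studied the range of the variance of his externalities, as seen by a manager who cannot store all remaining service times. In the worst case, the endpoints of this range differ by a factor of about $n$. We determine how far additional memory can reduce this factor.

Our manager updates $b$ bits at arrivals and departures, and must report an interval $[H,\alpha H]$ that contains the variance with probability one. Suppose that $n\ge4$, that $x$ is fixed in advance, and that demands of at least $x$ have positive probability. Then necessarily $\alpha\ge (n+1)/(2400(b+1))$, while $O(n/\alpha+\log n)$ bits suffice for any $\alpha\ge2$. In terms of $\varepsilon=1-1/\alpha$, the optimal memory is $(n+O(1))\log_2(1/\varepsilon)+O(n)$ bits. If one manager must instead handle arbitrarily small $x$, then no finite memory improves the worst-case factor at all.

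**Keywords:** M/G/1, externalities, partial information, memory lower bounds.

**AMS Subject Classification (MSC2010):** 60K25, 90B22, 68Q17.

## 1 Introduction

### 1.1 Externalities and partial information

The externalities of a customer are the total delay that his service inflicts on the others. Their mean is a natural toll, and their variance measures how well this toll predicts the actual damage. They have been analyzed for several service disciplines in [5, 8, 9].

Under preemptive last-come, first-served service (LCFS-PR), the variance depends on the remaining service times of all waiting customers. Jacobovic and Levering [6, 7] considered a manager who lacks the memory for this list. He knows only the queue length, the workload and the remaining service times at the top of the queue. They investigated the range of variances consistent with these data.

Even a complete solution of their optimization problem leaves a wide range, since the manager knows so little. We ask how narrow the range can become when he may use a given amount of memory in any way he likes.

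### 1.2 Externalities in a LCFS-PR M/G/1 queue

Let $\lambda>0$ be the arrival rate and $F$ the distribution of the service demands. Assume that its first two moments $\mu_1,\mu_2$ are positive and finite, and that $\rho\equiv\lambda\mu_1<1$.

Suppose that a tagged customer with demand $x>0$ finds customers $c_1,\dots,c_{n+1}$, listed from the oldest, with remaining service times $v_1,\dots,v_{n+1}$. Put $S_0\equiv0$ and $S_i\equiv v_1+\dots+v_i$. His externalities $\mathcal E$ are the total delay that he causes to these customers, and

$$
\operatorname{Var}(\mathcal E)=\frac{\lambda\mu_2x}{(1-\rho)^3}\,V_x(v),\qquad
V_x(v)\equiv\sum_{i,j=0}^n\Big(1-\frac{|S_i-S_j|}{x}\Big)^+ . \tag{1}
$$

The variance was computed in [8]; we recall the argument. The time $G(y)$ needed to lower the workload by $y$ is a subordinator with $\operatorname{Var}G(y)=\lambda\mu_2y/(1-\rho)^3$. Customer $c_{i+1}$ is delayed by $G(S_{n+1}-S_i+x)-G(S_{n+1}-S_i)$. The covariance of two such increments is proportional to the overlap of their intervals, which gives (1).

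In terms of the objective function $f$ of [6, Eq. (4)], we have $xV_x=(n+1)x+2f$. The formula displayed in [6, Eq. (2)] is indexed differently, and we use (1) throughout. We write $V\equiv V_1$.

### 1.3 Problem statement

Let the queue start empty. When $k$ customers are present, the *observation* is $(k,v_k,S_k)$, or $(0,0,0)$ if $k=0$. The *free data* consist of the observation, the current time, and the demands of all customers who have arrived so far. At an arrival we use the observation just before it, and the new demand is included. At a departure we use the observation just after it.

**Definition 1.** A *$b$-bit manager* has a memory in $\{0,1\}^b$ with a fixed initial value. At every arrival and departure, he replaces it by a Borel function of its old value, the kind of event and the free data.

He is *$\alpha$-accurate at $(n,x)$* if there is a Borel function $H_x$ of the memory and the free data with the following property. For every $t>0$, almost surely on the event that $n+1$ customers are present at time $t$,

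$$
H_x\le V_x(v_1,\dots,v_n)\le\alpha H_x. \tag{2}
$$

With $x,\lambda,F$ fixed, let $b^*(n,\alpha)$ be the least $b$ for which such a manager exists.

Computation is unrestricted, and real-valued free data are available with infinite precision. The managers that we construct use no free data other than the observations.

The manager of [6] has no memory and uses only the current observation and $x$. For $n\ge3$, his worst-case ratio is

$$
\alpha_0(n)\equiv\frac{n^2+1}{n+1}. \tag{3}
$$

Indeed, if $S_n\ge x$, then convexity in $v$ gives $n+1\le V_x\le n^2+1$, and both bounds are sharp when $S_n\ge nx$. If $S_n<x$, then $V_x=(n+1)^2-\frac2x\sum_{j=1}^n j(n+1-j)v_j$ lies between $(n+1)^2/2$ and $(n+1)^2$.

### 1.4 Additional related literature

The function $V_x$ is essentially the energy of $n+1$ particles under the overlap potential, whose ground states were studied by Sütő [12]. It is also an averaged second frequency moment of the points $S_i$, which links our question to data streams.

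Alon, Matias and Szegedy [2] showed that the second moment can be approximated in logarithmic space with randomization, whereas deterministic algorithms need linear space. Chakrabarti and Kale [3] extended the deterministic bound to large approximation ratios. These lower bounds use streams whose items come in an arbitrary order. Here the points are inserted in increasing order, and only the largest one can be deleted. Without deletions, logarithmic memory suffices for any fixed accuracy (Remark 3).

We borrow one idea from Ganguly [4] and Li, Nguyen and Woodruff [11]: drive an algorithm into a terminal class of states, where its updates become reversible. They use it to replace algorithms for streams with unrestricted deletions by linear sketches; see also [1]. That conclusion can fail for restricted streams [10]. In our setting we obtain only a cancellation law, and the lower bounds require new counting arguments.

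### 1.5 Contribution and paper organization

Section 2 converts any accurate manager into an equivalence relation on words that obeys a cancellation law. Sections 3 and 4 use it to prove lower bounds for wide and narrow ranges, and match them with elementary rounding schemes. Together, Theorems 2 and 3 show that if $x$ is fixed and $F([x,\infty))>0$, then

$$
b^*(n,\alpha)=\Theta\Big(n\log\frac{\alpha}{\alpha-1}\Big)
\qquad\text{for all large }n\text{ and }1<\alpha\le \frac n{\log_2n},
$$

with absolute constants. We know of no earlier memory bounds for this problem.

Section 5 shows that (3) is exactly optimal when $x$ can be arbitrarily small. It also shows that the lower bounds depend on the requirement of certainty. Section 6 lists open problems.

## 2 Combinatorial version

Choose the unit of time so that $F([1,\infty))>0$, and let $A\subset[0,1]$ be finite. We think of a word $\sigma=\sigma_1\cdots\sigma_k$ over $A$ as a list of remaining service times. Its observation is

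$$
o(\sigma)\equiv(k,\ \sigma_k,\ \sigma_1+\dots+\sigma_k).
$$

For a word of length $n$ or $n+1$, we evaluate $V_x$ at its first $n$ letters.

**Theorem 1.** *Suppose that a $b$-bit manager is $\alpha$-accurate at $(n,x)$ for every $x$ in a finite set $\mathcal X$. Then there is an equivalence relation $\sim$ on the words of lengths $1,\dots,n+1$ such that:*

* **(P1)** *Equivalent words have the same observation. The words with a given observation form at most $2^b$ classes.*
* **(P2)** *If $\sigma,\tau$ have the same observation and length at most $n$, then for every $a\in A$ we have $\sigma\sim\tau$ if and only if $\sigma a\sim\tau a$.*
* **(P3)** *If $\sigma\sim\tau$ have length $n$ or $n+1$, then $V_x(\sigma)\le\alpha V_x(\tau)$ for every $x\in\mathcal X$.*

**Remark 1.** The essential part is the implication from $\sigma a\sim\tau a$ to $\sigma\sim\tau$. Informally, the manager cannot recycle memory when the queue grows, because the new customers will leave and the old ones will resume service.

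**Proof.** *Step 1: idealized runs.* An *itinerary* is a finite sequence of words of length at most $n+2$ that starts at the empty word and never returns to it. Each move either appends a letter (a *push*) or deletes the last letter (a *pop*).

Fix $\zeta\in(0,1)$. Take $t_1>0$, demands $B=(B_1,B_2,\dots)$ in $[1,\infty)$, and $\beta\in(0,\zeta)^{n+2}$. Let the word $\sigma$ stand for the state $\sigma^\beta$ with coordinates $(1-\zeta)\sigma_i+\beta_i\in(0,1)$.

In the *idealized run* of an itinerary, the manager is fed as follows. At the word $\sigma$, after $m$ pushes, the free data are $o(\sigma^\beta)$, the demands $B_1,\dots,B_m$, and the time

$$
t_1+B_1+\dots+B_m-\sum_i\sigma_i^\beta. \tag{4}
$$

A push from $\sigma$ is an arrival with demand $B_{m+1}$ that finds $\sigma^\beta$. A pop to $\sigma$ is a departure that leaves $\sigma^\beta$.

Such a run need not be a trajectory of the queue, since a customer may be preempted twice with no service in between. Nevertheless, we claim that $(t_1,B,\beta)$ can be chosen so that (2) holds, for all $x\in\mathcal X$, at the end of every itinerary that ends at length $n+1$.

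Give $t_1$ and $\beta\in(\zeta/2,\zeta)^{n+2}$ Lebesgue measure, and let the $B_i$ be independent with law $F$ conditioned on $[1,\infty)$. There are countably many itineraries. It therefore suffices to prove that each of them satisfies (2) for almost every $(t_1,B,\beta)$.

Fix an itinerary with $m$ pushes, and take $0<\xi_2<\dots<\xi_{m+1}<\zeta/2$. We build a true trajectory whose first arrival is at $t_1$. For $2\le e\le m$, the $e$-th arrival occurs when the remaining service time of the customer in service equals its idealized value minus $\xi_e$. The final time $t_{m+1}$ is defined in the same way with $\xi_{m+1}$. The demands are at least $1$ and the $\xi_e$ increase, so this trajectory exists and follows the itinerary.

Its epochs obey (4) with the true workload. Thus $t_e$ equals its idealized value plus $\xi_e$ plus a sum of some earlier $\xi$'s. Consequently, $(t_1,\xi)\mapsto(t_1,\dots,t_{m+1})$ is an affine map of determinant one.

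For each $t$, the event that exactly $m$ customers arrive in $[0,t]$ has a positive density in the arrival times. By Definition 1 and Fubini's theorem, the true trajectory therefore satisfies (2) at time $t_{m+1}$ for almost every $(t_1,B,\beta,\xi)$. Hence, for almost every $(t_1,B)$, there is a sequence $\xi\to0$ along which it satisfies (2) for almost every $\beta$. Fix such a pair $(t_1,B)$ and such a sequence.

For each move and each old memory value, the idealized update is a Borel function $g(\beta)$. The true update is $g(\beta-\xi')$, where each coordinate of $\xi'$ is either zero or one of the $\xi_e$. The same holds for the final outputs.

Translates of a measurable function converge to it in measure. We may thus pass to a subsequence along which these finitely many functions converge for almost every $\beta$. For such $\beta$, the true and idealized memories eventually coincide after every move, and the outputs converge. The claim follows from the continuity of $V_x$. From now on, $(t_1,B,\beta)$ is fixed as in the claim.

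*Step 2: types.* A *configuration* is a pair consisting of a memory value and the number of pushes made so far. An *excursion* from $\sigma$, where $1\le|\sigma|\le n+1$, is a possibly empty sequence of moves that starts and ends at $\sigma$ and never deletes a letter of $\sigma$. Its effect on configurations depends on $\sigma$ only through $o(\sigma)$.

Fix an observation. Call $\gamma'$ a *successor* of $\gamma$ if some excursion takes $\gamma$ to $\gamma'$. This relation is reflexive and transitive. Every configuration has successors with any sufficiently large number of pushes. Therefore,

$$
\text{among any }2^b+1\text{ configurations, two have a common successor.} \tag{5}
$$

Call a configuration *settled* if any two of its successors have a common successor. Every configuration $\gamma$ has a settled successor. Indeed, by (5) there is a largest family of successors of $\gamma$ in which no two have a common successor. An unsettled member could be replaced by two of its successors to give a larger family.

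On settled configurations, having a common successor is an equivalence relation. To check transitivity, let $\delta$ be a common successor of $\gamma,\gamma'$, and $\delta'$ one of $\gamma',\gamma''$. Since $\gamma'$ is settled, $\delta$ and $\delta'$ have a common successor.

Call the equivalence classes the *types* of the observation. By (5), there are at most $2^b$ of them. A successor of a settled configuration is settled and has the same type.

*Step 3: appending a letter.* Let $T$ be a type of $o(\sigma)$, where $|\sigma|\le n$, and let $a\in A$. For $\gamma\in T$, let $\mathcal T(\gamma)$ be the set of types of $o(\sigma a)$ that can be reached from $\gamma$ by an excursion, a push of $a$, and another excursion. This set is nonempty, and it can only shrink when $\gamma$ is replaced by a successor.

Choose $\gamma_0\in T$ that minimizes $|\mathcal T(\gamma_0)|$. Any $\gamma\in T$ has a common successor $\gamma'$ with $\gamma_0$, so

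$$
\mathcal T(\gamma_0)=\mathcal T(\gamma')\subseteq\mathcal T(\gamma).
$$

Fix an element $Ta$ of $\mathcal T(\gamma_0)$, with the choice depending only on $o(\sigma)$, $T$ and $a$. It can be reached from every member of $T$.

For a fixed observation and letter, the map $T\mapsto Ta$ is injective. Suppose that $Ta=T'a$, and take $\gamma\in T$ and $\gamma'\in T'$. Both can reach this type, and after further excursions they reach the same configuration. Popping $a$ then produces a common successor of $\gamma$ and $\gamma'$. Hence $T=T'$.

*Step 4: the relation.* For a letter $a$, let $T(a)$ be any type reached from the initial configuration by pushing $a$ and making an excursion. Define recursively $T(\sigma a)\equiv T(\sigma)a$. Declare $\sigma\sim\tau$ if $o(\sigma)=o(\tau)$ and $T(\sigma)=T(\tau)$. Steps 2 and 3 give (P1) and (P2).

By induction, some itinerary ends at $\sigma$ with a configuration in $T(\sigma)$. If $\sigma\sim\tau$ have length $n+1$, their two itineraries can be extended by excursions to end in the same configuration. The memory and the free data then agree. By Step 1,

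$$
V_x(\sigma^\beta)\le\alpha H_x\le\alpha V_x(\tau^\beta),\qquad x\in\mathcal X.
$$

There are finitely many possible relations, so one of them occurs along a sequence $\zeta\to0$. By continuity, it satisfies (P3) for length $n+1$. The case of length $n$ follows by appending a letter. ∎

## 3 Wide ranges

**Theorem 2.** *Assume that $F([x,\infty))>0$ and $n\ge4$. Every $b$-bit manager who is $\alpha$-accurate at $(n,x)$ satisfies*

$$
\alpha\ge\frac{n+1}{2400\,(b+1)}. \tag{6}
$$

*Conversely, $b^*(n,\alpha)\le 200\,n/\alpha+2\log_2n+1$ for every $\alpha\ge2$.*

**Remark 2.** Comparing (6) with (3), we see that $b$ bits improve the worst-case ratio of [6] by a factor of at most $2400(b+1)$. The hard words have all their letters in $\{0,x\}$, as in the combinatorial problem of [6] when $S_n$ is a multiple of $x$. We have not optimized the constants.

In this section and the next, we take $x=1$.

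### 3.1 Implementation of the upper bound

Let $\Pi_v(R)$ be the number of ordered pairs $(i,j)\in\{0,\dots,n\}^2$ with $|S_i-S_j|\le R$.

**Lemma 1.** *We have $V(v)\le\Pi_v(1)$, and $\Pi_v(R)\le4R\,V(v)$ for every positive integer $R$.*

**Proof.** The first bound is immediate. Let $N_R(y)$ be the number of intervals $[S_i,S_i+R)$ that contain $y$. Then $\|N_R\|_2^2=\sum_{i,j}(R-|S_i-S_j|)^+$. Since $N_{2R}$ is a sum of $2R$ translates of $N_1$,

$$
R\,\Pi_v(R)\le\|N_{2R}\|_2^2\le4R^2\|N_1\|_2^2=4R^2V(v).\qquad∎
$$

Replacing $v_i$ by $\min(v_i,1)$ does not change $V$. In describing our managers, we therefore assume that $v_i\le1$. For a positive integer $P$, put

$$
u_i\equiv\lceil Pv_i\rceil/P,\qquad U_i\equiv u_1+\dots+u_i .
$$

Then $U_i-n/P\le S_i\le U_i$ for $i\le n$.

When $k\ge1$ customers are present, the manager holds the counter $U_{\min(k-1,n)}$, which takes at most $nP+1$ values. He also holds rounded *records* of some $U_i$ with $i\le\min(k-1,n)$. These can be maintained as follows.

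* If an arrival finds $k\in\{1,\dots,n\}$ customers, he observes $v_k$, adds $u_k$ to the counter, and writes the record of index $k$, if there is one.
* If a departure leaves $k\in\{1,\dots,n\}$ customers, he observes the same $v_k$, subtracts $u_k$, and erases that record.

His output is the infimum of $V$ over all vectors consistent with his records. He is therefore $\alpha$-accurate provided that $V(v)\le\alpha V(v')$ whenever $v$ and $v'$ have the same records.

For $\alpha\ge20$, take $P=n$ and $h=\lfloor\alpha/20\rfloor$. Record $r_j\equiv\lfloor U_{jh}/h\rfloor$ for $0\le j\le n/h$. Since $r_0=0$ and $r_j-r_{j-1}\in\{0,1\}$, the records take at most $n/h\le40n/\alpha$ bits. The counter takes at most $2\log_2n+1$ bits.

For $jh\le i<(j+1)h$, we have $hr_j-1\le S_i<hr_j+2h-1$. Thus, if $v$ and $v'$ have the same records, corresponding distances between their partial sums differ by at most $4h$. By Lemma 1,

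$$
V(v)\le\Pi_v(1)\le\Pi_{v'}(4h+1)\le20h\,V(v')\le\alpha V(v').
$$

For $2\le\alpha<20$, the scheme of Section 4.1 with $\varepsilon=1/2$ uses at most $9n+1\le200n/\alpha$ bits.

### 3.2 Proof of the lower bound

Apply Theorem 1 with $A=\{0,1\}$. The ones of a word of length $n$ cut the index set $\{0,\dots,n\}$ into groups, and $V$ is the sum of the squared group sizes. A maximal run of $z$ zeros produces a group of size $z+1$.

By (P2), the class $pu$ obtained by appending a word $u$ to a class $p$ is well defined. Moreover,

$$
p\mapsto pu\ \text{ is injective on the classes of a given length that end in }0. \tag{7}
$$

Indeed, suppose that $\sigma,\tau$ end in $0$ and $\sigma u\sim\tau u$. Then (P1) gives $o(\sigma)=o(\tau)$, and (P2) removes the letters of $u$ one at a time.

Call a word *light* if it is a concatenation of the chunks $0010$, $1000$ and $1010$. A light word has no run of six zeros. We will find a class that contains both a light word and a word with many long runs of zeros.

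For a set $Y$ of classes of the same length that end in $0$, write

$$
Y^+\equiv Y0010\,\cup\,Y1000\,\cup\,Y1010 .
$$

By (7),

$$
|Y0000\setminus Y1000|=|Y00\setminus Y10|=|Y0010\setminus Y1010|\le|Y^+|-|Y|. \tag{8}
$$

So the manager can separate the chunk $0000$ from the light chunks only to the extent that the number of classes grows.

*One round.* Fix $\ell\ge1$ and a nonempty set $X$ of classes of the same length that end in $0$. Put $Y_0=Z_0=X$, and

$$
Y_{t+1}\equiv Y_t^+,\qquad Z_{t+1}\equiv(Z_t0000)\cap Y_{t+1}.
$$

Since $Z_t\subseteq Y_t$, it follows from (7) and (8) that $|Z_{t+1}|\ge|Z_t|-(|Y_{t+1}|-|Y_t|)$. Summing over $t<\ell$ gives

$$
|Y_\ell|+|Z_\ell|\ge2|X|.
$$

If $|Y_\ell|\ge\frac32|X|$, replace $X$ by $Y_\ell$. Otherwise $|Z_\ell|>\frac12|X|$; in this case replace $X$ by $Z_\ell$ and call the round a *gain*. Every new class is obtained from an old class by appending a light word. After a gain, it is also obtained from an old class by appending $4\ell$ zeros.

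*Iteration.* Set $L\equiv5(b+1)$ and $\ell\equiv\lfloor n/(8L)\rfloor$. If $\ell=0$, then (6) follows from $\alpha\ge1$. Otherwise, start from the set $X_0$ of classes of all light words with $L\ell$ chunks. These words have $L\ell+1$ different sums, so $|X_0|\ge L\ell+1$.

Perform $L$ rounds. Let $s$ be the number of gains and $X_L$ the final set. Every class in $X_L$ contains a light word of length $8L\ell\le n$. It also contains a word with $s$ disjoint stretches of $4\ell$ zeros.

Light words of this length have $2L\ell+1$ possible observations. Hence (P1) yields

$$
(3/2)^L\,3^{-s}|X_0|\le|X_L|\le2^b(2L\ell+1)\le2^{b+1}|X_0|.
$$

Thus $3^s\ge(243/64)^{b+1}$, and so $s\ge b+1$.

Take the two words just described in one class of $X_L$, and pad both with ones to length $n$. They remain equivalent. The first has $V\le6(n+1)$, and the second has $V\ge(b+1)(4\ell)^2$. Also, $n+1\le8L(\ell+1)\le80(b+1)\ell$. By (P3),

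$$
\alpha\ge\frac{16(b+1)\ell^2}{6(n+1)}\ge\frac{n+1}{2400(b+1)}.\qquad∎
$$

## 4 Narrow ranges

For narrow ranges we can identify the leading constant. As the relative width $\varepsilon$ tends to zero, the manager needs essentially as much memory as it takes to store every remaining service time with precision $\varepsilon x$.

**Theorem 3.** *Assume that $F([x,\infty))>0$, $n\ge4$ and $\alpha>1$. With $\varepsilon\equiv1-1/\alpha$,*

$$
(n-4)\log_2\frac1\varepsilon-15n\ \le\ b^*(n,\alpha)\ \le\ (n+1)\log_2\frac1\varepsilon+8n .
$$

### 4.1 Implementation of the upper bound

Use the scheme of Section 3.1 with $K=\lceil16/\varepsilon\rceil$ and $P=nK$, and record $r_i\equiv\lfloor KU_i\rfloor$ for every $i$. Then $|S_i-r_i/K|\le1/K$.

If $v$ and $v'$ have the same records, corresponding distances differ by at most $4/K$. Only pairs at distance less than one in $v$ contribute to $V(v)$. Lemma 1 therefore gives

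$$
V(v)-V(v')\le\frac4K\,\Pi_v(1)\le\varepsilon V(v),
$$

that is, $V(v)\le\alpha V(v')$.

The records form a nondecreasing sequence in $\{0,\dots,nK\}$, which we pad to length $n$ by repeating its last entry. Since $K\le17/\varepsilon$, the number of memory values is at most

$$
\binom{nK+n}{n}(n^2K+1)\le\Big(\frac{18e}{\varepsilon}\Big)^n\,\frac{18n^2}{\varepsilon}.
$$

For $n\ge4$, these fit into $(n+1)\log_2(1/\varepsilon)+8n$ bits.

### 4.2 Proof of the lower bound

We use a potential that increases both when the manager stores information and when his uncertainty grows. The next lemma controls one step. For a positive integer $K$, put $[K]\equiv\{1,\dots,K\}$ and $\pi(s)\equiv\min(s,K+1-s)$.

**Lemma 2.** *Let $I\subseteq[K]$ be nonempty, and let $J_a$, $a\in I$, be compact intervals of lengths $d_a$. For $s\in[K]$, let $D(s)$ be the diameter of $\bigcup_{a\in I}\big(J_a+(a-s)^+\big)$. Then*

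$$
\sum_{s\in[K]}\pi(s)\,2^{D(s)}\ge\frac K{256}\sum_{a\in I}\pi(a)\,2^{d_a}.
$$

**Proof.** Denote the left-hand side by $\Sigma$. Let $a^*$ maximize $d_a$. Fix $a\in I$, and put $t\equiv|a-a^*|$ and $m\equiv\min(\pi(a),\pi(a^*))$. Since $D(s)\ge d_a$ for every $s$,

$$
\Sigma\ge\frac{K^2}4\,2^{d_a}. \tag{9}
$$

Let $a_-\le a_+$ be $a$ and $a^*$ in increasing order. Then

$$
\begin{aligned}
D(s)&\ge\max J_{a_+}-\min J_{a_-}+t &&\text{for }s\le a_-,\\
D(s)&\ge\max J_{a_-}-\min J_{a_+} &&\text{for }s\ge a_+.
\end{aligned}
$$

The right-hand sides add up to $d_a+d_{a^*}+t\ge2d_a+t$. Hence $D(s)\ge d_a+t/2$ throughout one of the two ranges of $s$. Each range has $\pi$-weight at least $1+\dots+m$, so

$$
\Sigma\ge\frac{m^2}2\,2^{d_a+t/2}. \tag{10}
$$

Take the geometric mean of (9) and (10), and use $\pi(a)\le m+t\le m(1+t)$. This gives

$$
K\pi(a)2^{d_a}\le\sqrt8\,(1+t)2^{-t/4}\,\Sigma.
$$

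Now sum over $a$, noting that $\sqrt8\sum_{j\in\mathbb Z}(1+|j|)2^{-|j|/4}<221$. ∎

Set $K\equiv\lfloor1/\varepsilon\rfloor$, and apply Theorem 1 with

$$
A=\Big\{\frac13+\frac{j}{3K}:\ j\in\mathbb Z,\ |j|<K\Big\}.
$$

We restrict the relation to the words whose partial sums have the form

$$
S_i=\frac i3+\frac{s_i-s_0}{3K},\qquad s_0=s_1=\lceil K/2\rceil,\quad s_2,s_3,\ldots\in[K].
$$

For such words of length $k\ge2$, the observation carries the same information as the pair $(s_{k-1},s_k)$. We write $\sigma\ast s$ for the extension of $\sigma$ with $s_{k+1}=s$, and define

$$
C(\sigma)\equiv\sum_{i=3}^k(s_{i-3}-s_i)^+ .
$$

The distance $S_{i+d}-S_i$ is less than one for $d\le2$, and greater than one for $d\ge4$. Therefore, for words of length $n$,

$$
V=(n+1)+2(n-S_n)+2(n-1-S_n-S_{n-1}+S_1)+\frac{2C}{3K}.
$$

Every term but the last is determined by the observation. Furthermore, the function $N_1$ from Lemma 1 is at most $4$, so $V=\int N_1^2\le4(n+1)$. By (P3), the values of $V$ at two equivalent words of length $n$ differ by at most $4\varepsilon(n+1)$. Consequently, such words satisfy

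$$
|C(\sigma)-C(\tau)|\le6K\varepsilon(n+1)\le6(n+1). \tag{11}
$$

For a class $p$ of length $k\in\{2,\dots,n-1\}$ and $s\in[K]$, let $D(p,s)$ be the diameter of $\{C(\sigma\ast s):\sigma\in p\}$. All words of $p$ share $s_{k-1}$ and $s_k$. Define the potential

$$
W_k\equiv\sum_{p\text{ of length }k}\pi(s_{k-1})\pi(s_k)\sum_{s\in[K]}\pi(s)\,2^{D(p,s)}.
$$

We claim that

$$
W_k\ge\frac K{256}\,W_{k-1},\qquad3\le k\le n-1. \tag{12}
$$

For a class $p$ of length $k$, let $I(p)$ be the set of values of $s_{k-2}$ that occur in $p$. For $a\in I(p)$, let $p_a$ consist of the words of $p$ with $s_{k-2}=a$. Their prefixes of length $k-1$ have the same observation. By (P2), these prefixes form exactly one class $p'$, and $p_a=p'\ast s_k$.

This defines a bijection between the pairs $(p,a)$ with $a\in I(p)$ and the pairs $(p',s_k)$ with $p'$ of length $k-1$ and $s_k\in[K]$.

Let $J_a$ be the smallest interval that contains $C(p_a)$. Its length is $d_a=D(p',s_k)$. By the bijection,

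$$
W_{k-1}=\sum_{p\text{ of length }k}\pi(s_{k-1})\pi(s_k)\sum_{a\in I(p)}\pi(a)\,2^{d_a}.
$$

For $\sigma\in p_a$, we have $C(\sigma\ast s)=C(\sigma)+(a-s)^+$. Thus $D(p,s)$ is the diameter that appears in Lemma 2. Applying that lemma to each $p$ proves (12).

Finally, let $\Omega\equiv\sum_s\pi(s)\le K\lceil K/2\rceil$. Then

$$
W_2\ge\lceil K/2\rceil\,\Omega^2\ge\Omega^3/K.
$$

On the other hand, (P1), (P2) and (11) give $W_{n-1}\le2^{b+6(n+1)}\Omega^3$. Together with (12), these bounds imply

$$
b\ge(n-4)\log_2K-8(n-3)-6(n+1).
$$

The lower bound follows from $K\ge1/(2\varepsilon)$. ∎

## 5 The role of the assumptions

So far, the manager could adapt his memory to a known $x$. The lower bounds therefore hold a fortiori when $x$ is revealed only at the tagged arrival. If $x$ can be arbitrarily small, as with exponential demands, then more is true.

**Theorem 4.** *Let $n\ge3$. Suppose that a single manager with finitely many bits is $\alpha$-accurate at $(n,x)$ for a sequence of values $x\downarrow0$. Then $\alpha\ge(n^2+1)/(n+1)$. This ratio is attained for all $x>0$ by the memoryless manager of [6].*

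**Proof.** The last assertion is (3). For the first, let the manager have $b$ bits, and choose the unit of time so that $F([1,\infty))>0$. Fix $\theta\in(0,1)$. Select $x_0,\dots,x_{2^b}$ from the sequence with $x_0\le1/n$ and $x_{j+1}\le\theta x_j/n$.

The $2^b+1$ words

$$
\sigma^j\equiv\big(1-(n-1)x_j,\ \underbrace{x_j,\dots,x_j}_{n-1},\ 1\big)
$$

have the same observation. Apply Theorem 1 to the alphabet of their letters, with $\mathcal X=\{x_0,\dots,x_{2^b}\}$. By (P1), we have $\sigma^i\sim\sigma^j$ for some $i<j$.

Now $V_{x_i}(\sigma^i)=n+1$, whereas $V_{x_i}(\sigma^j)\ge1+(1-\theta)n^2$. Apply (P3) and let $\theta\to0$. ∎

**Remark 3 (departures).** If the manager must be correct only on trajectories without departures, then $O(\varepsilon^{-1}\log n)$ bits suffice. Take $x=1$, and let $K$ and $r_i$ be as in Section 4.1. He can accumulate

$$
\hat V\equiv\sum_{i,j}\big(1-|r_i-r_j|/K\big)^+
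$$

while keeping only the counter and the multiplicities of the $K$ values at or just below the latest record. By the estimate of Section 4.1, each of $V$ and $\hat V$ is at least $1-\varepsilon/2$ times the other, which gives $\alpha$-accuracy. The linear cost in Theorems 2 and 3 is thus caused by the resumption of preempted customers.

**Remark 4 (certainty).** Suppose that the manager may err with a fixed probability $\delta>0$, and may read a random table that is not counted as memory. Then the sketch of [2] needs only $O(\delta^{-1}\varepsilon^{-2}\log n)$ bits.

Take $x=1$, independent random signs $(\chi_z)_{z\in\mathbb Z}$, and an independent uniform variable $\Theta$ on $[0,1)$. The integer

$$
Z\equiv\sum_{i=0}^n\chi_{\lfloor S_i+\Theta\rfloor}
$$

can be maintained from the observed workloads. It satisfies $EZ^2=V$ and, by Lemma 1, $EZ^4\le3\Pi_v(1)^2\le48V^2$. By Chebyshev's inequality, an average of $O(\delta^{-1}\varepsilon^{-2})$ independent copies of $Z^2$ has the required accuracy.

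In contrast, a random table cannot help a manager who must be correct with probability one, since by Fubini's theorem the table can be fixed.

## 6 Open problems

The bounds of Theorem 2 differ by an additive $O(\log n)$ term, which matters only when $\alpha>n/\log n$, and by a large constant factor. It would be interesting to find the exact constant in the product $\alpha b^*/n$.

Our lower bounds, like the ranges of [6], concern guarantees that hold with certainty. The trajectories built in Theorem 1 have positive probability, but they may be extremely long. We do not know whether linear memory is still necessary, for a fixed $\alpha$, if the guarantee is required only in busy periods with polynomially many arrivals in $n$.
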